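# Task Switching Limits the Inhibition of Semantic Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents learn several tasks by taking turns, can the order of the turns preserve the meaning of their messages? Jacob, Lewis and Andreas (2021) proved that *simultaneous* training on two tasks eliminates semantic drift in a Lewis signaling game. Their practical algorithm, however, takes several updates on one task before choosing the next. We determine how much of the guarantee survives in their game, assuming exact gradients and a task order that does not depend on the initialization. Suppose projected gradient ascent takes at least $m$ steps of size $\alpha$ per turn, with $m\alpha$ small. Under the best possible order, the executor's initial accuracy must exceed chance by $\Theta((m^3-m)\alpha^3)$ to be safe with every instructor. With one step per turn this margin is exactly zero, and an explicit greedy order attains it. With two steps per turn, no order does. We also show that for softmax policies trained by natural gradient flow, no order eliminates drift, however short its turns.

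## 1 Introduction

In a **latent language policy**, an *instructor* sends natural language commands to an *executor*, which acts on them. Training both agents for reward can cause **semantic drift**: the pair learns to solve its task while *push red* comes to mean *push blue*.

Jacob, Lewis and Andreas (2021; henceforth JLA) proposed sharing one executor among several task-specific instructors. In a two-task signaling game, they proved that every executor that starts above chance keeps its semantics, whatever the instructors' common initialization. The two tasks initially push the executor in opposite directions, and the pushes cancel.

That cancellation requires both gradients to be applied at once. JLA's Algorithm 1 instead samples one environment and optimizes on it for several epochs (four in their experiments). The cancellation must then happen over time, between instructors that are themselves changing. We ask whether any task order can achieve it.

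- Section 3 answers this question for JLA's clipped policies. Random sampling needs an initial margin of order at least $\sqrt{m\alpha}$. We construct orders that need only $O((m^3-m)\alpha^3)$, and prove that no order improves on this by more than a constant factor.
- Section 4 removes clipping. For softmax policies under natural gradient flow, simultaneous training prevents drift, but every sequential order admits it.

## 2 Background and Related Work

Drift has been countered empirically through visual grounding (Lee et al., 2019) and iterated learning (Lu et al., 2020). Recent theory shows that outcome rewards permit unbounded drift (Sullivan and Koller, 2026), and that mirror descent converges locally to strict equilibria of signaling games (Sahitaj et al., 2026). Neither result concerns task order. The closest result to ours is JLA's Proposition 2, and we know of no earlier drift bound for sequential multitask training.

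Ordering is well studied in optimization. Well-chosen permutations can converge faster than random ones (Rajput et al., 2022; Lu et al., 2022), and symmetrizing an order cancels its leading error (Strang, 1968; Nguyen et al., 2026). That work measures convergence rates or approximation errors. We measure which of two equally good optima training selects.

Our constructions borrow from the **fair duel** problem, in which two players choose a firing order that equalizes their chances. Güntürk (2005) studies nearly fair orders, and Cooper and Dutle (2013) connect a greedy order to the Thue–Morse sequence. Greedy balancing and Thue–Morse blocks both come from this literature. A duel reduces to one scalar power series, whereas our updates do not commute and are nonlinear. We also use standard ideas from monotone dynamics (Hirsch, 1985) and the Lyapunov–Perron method (see Coppel, 1978).

## 3 Taking Turns with Clipping: Lewis Signaling Games

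JLA's game has two observations, two messages and two actions. Task $A$ rewards one matching of observations to actions, and task $B$ rewards the other. The executor obeys a message with probability $\theta_E$. Instructor $k$ sends message $i$ on observation $i$ with probability $\theta_{Ik}$. In the coordinates

$$u=2\theta_E-1,\qquad x=2\theta_{I1}-1,\qquad y=1-2\theta_{I2},$$

the expected rewards are $(1+ux)/2$ and $(1+uy)/2$. The instructors share an initialization, so the state $z=(u,x,y)$ starts at $(u_0,s,-s)$ with $s\in(-1,1)$. The executor starts above chance when $u_0>0$.

With JLA's gradient normalization, a step of size $\alpha\in(0,1)$ applies one of the maps

$$L_A z=(u+\alpha x,\ x+\alpha u,\ y),\qquad L_B z=(u+\alpha y,\ x,\ y+\alpha u),$$

and then clips each coordinate to $[-1,1]$. This is projected gradient ascent. (JLA freeze a parameter that reaches the boundary. The two conventions agree on the runs in their Proposition 2, where such a parameter is never pushed back.)

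**Schedules.** A **schedule** $\sigma$ is a sequence of tasks, one per step, in which both tasks occur infinitely often. It may depend on $\alpha$ but not on the initialization. It is an **$m$-schedule** if each task, once started, continues for at least $m$ steps. We write $\tau=m\alpha$.

**Semantic drift.** A run **succeeds** if it reaches $(1,1,1)$ and **drifts** if it reaches $(-1,-1,-1)$. For each $\sigma$ and $s$, at most one value of $u_0$ does neither (Lemma 1 in Appendix A). The **margin** of a schedule is

$$\mu(\sigma,\alpha)=\sup\{u_0\in(0,1):\text{ the run from }(u_0,s,-s)\text{ drifts for some }s\},$$

with $\sup\emptyset=0$. Simultaneous training has margin zero at every step size: while $u>0$, both $x$ and $y$ are nondecreasing, so the executor's gradient $x+y$ is nonnegative.

We first consider an idealization of JLA's Algorithm 1.

**Proposition 1.** *There are absolute constants $\kappa,\tau_0>0$ with the following property. Suppose $\tau\le\tau_0$, and each block of $m$ steps uses an independent, uniformly random task. Then the run from $(\kappa\sqrt\tau,\frac12,-\frac12)$ drifts with probability at least $\kappa$.*

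**The best possible order.** One might expect a carefully chosen continuation to undo the bias of the first turn. Our main lower bound rules this out.

**Proposition 2.** *Suppose $m\ge2$ and $\tau\le\frac14$. Every schedule whose first $m$ steps use the same task has*

$$\mu(\sigma,\alpha)\ \ge\ \frac{(m^3-m)\alpha^3}{24}.$$

The proof exhibits two runs whose executors start on opposite sides of chance. The run that starts below chance catches up with the other in all three coordinates. No later step can reverse their order.

For a matching schedule, define the words $V_k=A^kB^{2k}A^k$ and $\bar V_k=B^kA^{2k}B^k$.

**Proposition 3.** *There are absolute constants $C,\tau_0>0$ such that, for $m\ge2$ and $\tau\le\tau_0$, the $m$-schedule*

$$V_m\bar V_{m+1}\,(V_m\bar V_m)^\infty$$

*has margin at most $C\tau^3$. If $m^2\alpha\le\tau_0$, the schedule $V_m^{4m-1}\bar V_{3m}(V_m\bar V_m)^\infty$, which consists of blocks of exactly $m$ steps, has margin at most $Cm^6\alpha^3$.*

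The irregular openings make the two instructors lose almost the same amount to clipping.

**One step per turn.** When $m=1$, the full guarantee can be recovered. Define the **greedy schedule** by simulating a single run from $(0,1,-1)$, choosing $A$ when $u+x+y\le0$ and $B$ otherwise. The resulting sequence depends only on $\alpha$.

**Proposition 4.** *For every $\alpha\in(0,1)$, every run with $u_0>0$ succeeds under the greedy schedule. For all but countably many $\alpha\in(0,1)$, every eventually periodic schedule has positive margin.*

Appendix A contains the proofs. Together, Propositions 2–4 show that for all $m\ge1$, with $m\alpha$ below an absolute constant,

$$\inf_{m\text{-schedules }\sigma}\mu(\sigma,\alpha)=\Theta\big((m^3-m)\alpha^3\big),$$

where the implied constants are absolute. For blocks of exactly $m$ steps, the optimum is $\Theta(\alpha^3)$ for each fixed $m\ge2$.

Independence of the initialization is essential to the lower bound. A scheduler that can inspect the agents may choose a task whose instructor coordinate is nonnegative and train on it until $u=1$. The proof of Lemma 1 shows that this run succeeds.

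## 4 Taking Turns without Clipping: Softmax Policies

Proposition 2 uses the boundary of the parameter space. We now show that exact protection also fails for a smooth parameterization. Give the three agents logits $a,b,c$, with

$$u=\tanh a,\qquad x=\tanh b,\qquad y=-\tanh c.$$

The Fisher information of $a$ is $1-u^2$, and similarly for $b$ and $c$. Up to a constant rescaling of time, natural gradient flow (Kakade, 2001) is therefore

$$\begin{aligned}A:&\quad \dot a=\tanh b,&\dot b&=\tanh a,&\dot c&=0,\\ B:&\quad \dot a=-\tanh c,&\dot b&=0,&\dot c&=-\tanh a.\end{aligned}\tag{1}$$

The initial state is $(a_0,\beta,\beta)$, and drift now means $a\to-\infty$. Under simultaneous training, $\dot a=\tanh b-\tanh c$ and $\dot b-\dot c=2\tanh a$. Hence no executor with $a_0>0$ drifts.

A **continuous schedule** is a piecewise constant choice of task that switches finitely often in each bounded interval and gives each task infinite total time.

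**Proposition 5.** *Fix any continuous schedule and any $R>0$. For all but finitely many $\beta\in(0,R]$, one of the instructor initializations $\beta$ and $-\beta$ causes drift under (1) for every sufficiently small $a_0>0$.*

Appendix B contains the proof. A schedule that cancels the bias for infinitely many $\beta\le R$ must, by analytic continuation, also cancel it for imaginary $\beta$. There $\tanh$ becomes $\tan$, and a suitable solution blows up during the first turn.

## 5 Conclusions

In JLA's game, the guarantee against drift depends on how the two gradients are interleaved. For projected gradient ascent with small $m\alpha$ and an order independent of the initialization, the optimal margin is $\Theta((m^3-m)\alpha^3)$. For softmax natural gradient flow, every such order leaves a positive margin, though we have not determined its size. These results assume exact gradients and one-parameter agents. Whether designed orders help neural executors trained on sampled gradients remains an empirical question.

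## A Clipped policies: details

Vector inequalities are coordinatewise. Each clipped update preserves order and commutes with $z\mapsto-z$. Exchanging $x$ and $y$ exchanges the tasks.

If eventually $u_t\ge\delta>0$, then $x$ and $y$ reach 1 and the run succeeds. In particular, a run succeeds once all its coordinates are positive, and drifts once all are negative.

We write

$$M=\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix},\qquad M^j=\begin{pmatrix}c_j&h_j\\ h_j&c_j\end{pmatrix},\qquad \rho_j=\frac{h_j}{c_j}=\tanh(j\operatorname{artanh}\alpha).$$

**Lemma 1.** *Let $z,z'$ be runs under the same schedule, with $z_0\le z_0'$ and $-1<u_0<u_0'<1$. Then $z$ drifts or $z'$ succeeds.*

*Proof.* Suppose not. By order preservation, neither run drifts and neither succeeds.

We first show that $u$ never reaches $\pm1$ in either run. By symmetry, suppose it first reaches the boundary at $u=1$, on an $A$-step. The state then lies in

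$$\{u>0,\ x>0,\ u+y\ge0\}.$$

This region is invariant, and $u+y$ is nondecreasing in it. Indeed, a coordinate can decrease only on a $B$-step with $y<0$. Such a step multiplies $u+y$ by $1+\alpha$ and leaves $u$ at least $1-\alpha$ times its old value.

After the next $B$-step, $y>-1$. After the following $A$-step, $u+y\ge\delta$ for some $\delta>0$. From then on $u\ge\delta$ as long as $y\le0$. So $y$ becomes positive and the run succeeds, a contradiction.

Hence $u'-u$ is nondecreasing and bounded, with increments $\alpha(x'-x)$ or $\alpha(y'-y)$. It follows that $x'-x\to0$ and $y'-y\to0$. At every $A$-step, however, the two values of $x$ before clipping differ by at least $\alpha(u_0'-u_0)$. So at least one is clipped at every late $A$-step, and $|x_t|\to1$. Steps have size less than 1, so $x_t$ converges to $1$ or $-1$. The same holds for $y_t$.

If the two limits agree, $u$ reaches the boundary, which we have excluded. Otherwise, say $x\to1$ and $y\to-1$. This forces $u_t\ge-o(1)$ before $A$-steps and $u_t\le o(1)$ before $B$-steps. But an $A$-step adds $\alpha-o(1)$ to $u$, which gives a contradiction at late switches from $A$ to $B$. ∎

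### Random orders: Proof of Proposition 1

Let $n=\lfloor1/(10\tau)\rfloor$, $N=mn$ and $r=\tau\sqrt n=\Theta(\sqrt\tau)$. Let $S_t$ be the number of $A$'s minus the number of $B$'s among the first $t$ steps. Consider the event

$$\alpha S_N<-r,\qquad \frac1N\sum_{t<N}\alpha S_t<-\frac r4,\qquad \max_{t\le N}|\alpha S_t|<2r.$$

By Donsker's theorem, the rescaled path $\alpha S/r$ converges to Brownian motion as $\tau\to0$. The limiting event is a nonempty open set of paths. The event's probability is therefore bounded below by an absolute constant for small $\tau$.

Take $0<u_0\le r/100$. Since $N\alpha\le\frac1{10}$, nothing is clipped by time $N$, and

$$|u_t-u_0-\alpha S_t/2|\le\tfrac1{100}\max_{i\le N}|u_i|.$$

On the event, this gives $\max|u_i|\le2r$ and $|u_t-\alpha S_t/2|\le0.03r$. Thus $u_N<0$ and $x_N+y_N=\alpha\sum_{t<N}u_t<0$.

So $z_N$ lies strictly below its mirror image $(-u_N,-y_N,-x_N)$. By Lemma 1, under any continuation, $z_N$ drifts or its mirror image succeeds. The latter means that $z_N$ drifts under the continuation with tasks exchanged. Exchanging tasks preserves the law of the continuation, so the conditional probability of drift is at least $\frac12$. ∎

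### Every order: Proof of Proposition 2

Assume that the schedule starts with $A^m$. Write $c=c_m$ and $h=h_m$, and set

$$\Gamma=\binom{m+1}{3}\alpha^3,\quad \varepsilon=\frac\Gamma4,\quad s=\frac{1+h\varepsilon}{c},\quad v=hs-c\varepsilon,\quad d=\tau+\varepsilon-v.$$

We must show that $\mu\ge\varepsilon$.

**Two inequalities.** We claim that

$$0<d<\rho_{m+1}(1-s),\qquad v\ge\rho_m s.\tag{2}$$

Subadditivity of $\tanh$ gives $\rho_m\le\tau$. Also $0<c^2-h^2\le1\le c$. Therefore

$$d=\tau-\rho_m+\varepsilon\Big(1+\frac{c^2-h^2}{c}\Big)>0,$$

and

$$\rho_{m+1}(1-s)-d\ \ge\ \frac{(\rho_{m+1}-\tau)(c-1)+h-\tau}{c}-3\varepsilon.\tag{3}$$

Let $\tau'=(m+1)\alpha\le\frac38$. Then $\rho_{m+1}\ge\tanh\tau'\ge\tau'-\tau'^3/3$. The binomial expansions of $c$ and $h$ give

$$\alpha(c-1)+h-\tau\ge\Gamma,\qquad c-1\le\binom m2\alpha^2\cosh\tau,\qquad c\le\cosh\tau<1.04.$$

The numerator in (3) is thus at least $\Gamma-1.04\,\tau'^2\Gamma\ge0.85\,\Gamma$. Since $0.85/1.04>3/4$, the right side of (3) is positive. In particular, $s<1$.

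The second claim in (2) is equivalent to $h(c-1)s\ge c^2\varepsilon$. It follows from $h(c-1)\ge m\binom m2\alpha^3\ge2\Gamma$ and $s\ge1/c$.

**Two runs.** Choose $s'\in(s,1)$ so close to 1 that $s'\ge1-\alpha\varepsilon$ and $d<\rho_{m+1}e$, where $e=s'-s$. Let $P$ be the run from $(\varepsilon,s',-s')$, and let $Q$ be the run from $(-\varepsilon,s,-s)$.

In $P$, the coordinate $x$ reaches 1 after one step. After $m$ steps, $u\in[\tau,\tau+\varepsilon]$.

In $Q$, the unclipped values

$$x_j=\tfrac12\big[(s-\varepsilon)(1+\alpha)^j+(s+\varepsilon)(1-\alpha)^j\big]$$

are positive and convex in $j$, with $x_0<1$ and $x_m=1$. So nothing is clipped, and $Q_m=(v,1,-s)$.

Now consider the steps from time $m$ through the $(m+1)$-st $B$-step. Throughout them, $y\le-s+\tau'<0$ in both runs. While $u\ge0$, the two kinds of step act as follows:

- An $A$-step keeps $x=1$ and replaces $u$ by $\min(1,u+\alpha)$.
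- A $B$-step applies $M$ to $(u,y)$, without clipping.

Both runs have $u_m\ge\rho_m|y_m|$. By induction, after $j\le m$ steps on $B$,

$$u\ge c_j(u_m-\rho_j|y_m|)\ge0.$$

The description above therefore applies to all the steps under consideration.

**The runs become ordered.** Let $D=Q-P$. Then $D_x=0$ throughout these steps, and $(D_u,D_y)\ge(-d,e)$ at time $m$. An $A$-step cannot decrease a negative $D_u$. So, up to and including the first time that $D_u\ge0$,

$$(D_u,D_y)\ge M^j(-d,e),$$

where $j$ counts the $B$-steps taken. The first entry on the right is positive at $j=m+1$. The second is always positive, because $e>d$. Hence $P\le Q$ at some time, and so at all later times.

Fix $0<u_0<\varepsilon$. By Lemma 1, either $(u_0,s',-s')$ drifts or $P$ succeeds. In the second case $Q$ succeeds, and hence so does $(-u_0,s,-s)$. Negating that run shows that $(u_0,-s,s)$ drifts. Thus $\mu\ge\varepsilon$. ∎

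### A matching order: Proof of Proposition 3

Let $W$ be either opening word, let $N$ be its length, and put $\eta=N\alpha\ge8\tau$. The two lengths are $8m+4$ and $16m^2+8m$. It suffices to show that $u_0=K\eta^3$ always succeeds, for a large absolute constant $K$ and all sufficiently small $\eta$. Implied constants below are absolute and do not depend on $K$.

**Counting.** For a word, define $S_t$ as above, and let

$$X_t=\sum_{i<t,\ \sigma_i=A}S_i,\qquad Z_t=-\sum_{i<t,\ \sigma_i=B}S_i.$$

The word $V_k$ ends with $S=0$ and $X=Z=-k$. Along it, $\max X=\binom k2$ and $\max Z=0$. For $\bar V_k$, the roles of $X$ and $Z$ are exchanged.

Put $H=\binom m2$. We have

$$\binom{m+1}2-m=H=\binom{3m}2-(4m-1)m.$$

So both openings have $\max X=\max Z=H$, and both end with $S=0$ and $X=Z=-n$ for some $0<n\le N$. The repeated word $V_m\bar V_m$ has $X,Z\le H$.

The argument below uses only properties that are unchanged by exchanging tasks, so we may assume $s\ge0$.

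**One period.** Let $w_t$ be the *unclipped* trajectory of $(0,1,-1)$ along $V_m\bar V_m$. Its first coordinate is $O(\tau)$, so the other two move by $O(\tau^2)$. Substituting these bounds into the updates gives

$$w_t=\big(\alpha S_t+O(\tau^3),\ \ 1+\alpha^2X_t+O(\tau^4),\ \ -1-\alpha^2Z_t+O(\tau^4)\big).\tag{4}$$

Thus $V_m$ sends $(0,1,-1)$ to $(\gamma,\lambda,-\lambda)+O(\tau^4)$, where $\gamma=O(\tau^3)$ and $\lambda=1-m\alpha^2$. By symmetry, $\bar V_m$ sends it to $(-\gamma,\lambda,-\lambda)+O(\tau^4)$.

By linearity, the first coordinate of $w_{8m}$ is $\gamma(1+O(\tau))-\lambda\gamma+O(\tau^4)=O(\tau^4)$. Hence there are $\omega\in(0,1)$ and $0<\delta=O(\tau^4)$ such that

$$w_{8m}\ge(-\delta,\ \omega,\ -\omega-\delta),\qquad (w_t)_x\le1+H\alpha^2+\delta.\tag{5}$$

**The opening.** Consider the clipped run from $(0,s,-s)$ along $W$. Its coordinates have magnitude at most $(1+\alpha)^Ns\le2s$. As in (4), $u_t=s\alpha S_t+O(s\eta^3)$. The sums

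$$\xi_t=s+\alpha\sum_{i<t,\ \sigma_i=A}u_i$$

therefore equal $s(1+\alpha^2X_t)+O(s\eta^4)$.

The coordinate $x$ can be clipped only from above, so induction gives $x_N=\xi_N-\max_{t\le N}(\xi_t-1)_+$. The same reasoning applies to $-y$, with $Z$ in place of $X$. Since $X$ and $Z$ have equal maxima and equal endpoints, both $x_N$ and $-y_N$ equal $s_1+O(s\eta^4)$, where

$$s_1=\min\{s(1-n\alpha^2),\ 1-s(n+H)\alpha^2\}.$$

Note that $s/2\le s_1\le s$ and $s_1(1+H\alpha^2)\le1$. Also $u_N=O(\eta^3)$.

Now raise $u_0$ to $K\eta^3$. Since $u$ is not clipped during $W$, this raises $u_N$ by at least $K\eta^3$ and lowers no coordinate. For suitable absolute constants $C_1,C_2$, the new run satisfies

$$z_N\ge(a_0,\ r_0,\ -r_0+b_0),$$

where

$$r_0=(1-C_1\eta^4)s_1,\qquad a_0=(K-C_2)\eta^3,\qquad b_0=-C_2\eta^4.$$

Taking $C_1$ large also ensures $r_0(1+H\alpha^2+\delta)\le1$.

**Amplification.** Suppose a period starts at $z\ge(a,r,-r+b)$, with $0\le r\le r_0$ and $|b|\le a\le\frac14$. After $t$ steps of the period, of which $j$ are on $B$, set

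$$\hat z_t=rw_t+(\hat a,0,\hat b),\qquad(\hat a,\hat b)=M^j(a,b).$$

Since $\hat a\ge0$, we have $\hat z_{t+1}\le L_{\sigma_t}\hat z_t$. By (4) and (5), $\hat z_t\le(1,1,1)$. Clipping sends any number $p$ to at least $\min(p,1)$, so the true run stays above $\hat z_t$.

The next period therefore starts above $(a',\omega r,-\omega r+b')$, where $(a',b')=M^{4m}(a,b)-(\delta,\delta)$. Consequently

$$a'-b'=(1-\alpha)^{4m}(a-b),\qquad a'+b'\ge(1+4\tau)(a+b)-2\delta.$$

Choose $K$ so that $a_0+b_0\ge\delta/\tau$, and take $\eta$ so small that $a_0-b_0\le\frac18$. Then $a+b$ grows by a factor of at least $1+2\tau$ per period, while $0\le a-b\le\frac18$. The hypotheses persist until $b\ge\frac18$.

From then on we may use $a=b=\frac18$ in every period. This gives $u_t\ge\frac18-O(\tau)\ge\frac1{16}$ at all later times, so the run succeeds. ∎

### Exact cancellation: Proof of Proposition 4

In the simulated run, put $Y=-y$, $p=u+x$ and $q=Y-u$. We show by induction that $p,q>0$ and $x,Y\in(0,1]$. These bounds imply $|u|<1$.

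The rule chooses $A$ exactly when $p\le Y$, or equivalently $q\ge x$. The unclipped update then gives

$$p'=(1+\alpha)p,\qquad q'=q-\alpha x\ge(1-\alpha)q,\qquad x'=(1-\alpha)x+\alpha p\in(0,1].$$

A $B$-step is symmetric, with $(p,x)$ and $(q,Y)$ exchanged. So the simulated run is never clipped. Both tasks recur, since otherwise $p$ or $q$ would grow without bound.

By linearity, the run from $(0,s,-s)$ is $s$ times the simulated run. It always has $xy\le0$, so it does not drift. By Lemma 1, the run from $(u_0,s,-s)$ succeeds for every $u_0>0$.

Now fix an eventually periodic schedule. Let $F(\alpha)$ and $P(\alpha)$ be the unclipped matrices of its prefix and its period. For $\alpha>0$, the matrix $P$ is nonnegative and irreducible, with positive diagonal. By the Perron–Frobenius theorem it has a simple dominant eigenvalue with positive eigenvectors. The normalized left eigenvector $\ell(\alpha)$ is analytic on $(0,\infty)$, and so is

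$$f(\alpha)=\ell(\alpha)^{\top}F(\alpha)\,(0,1,-1)^{\top}.$$

At $\alpha=1$, the word $A^kB$ sends $(0,1,-1)$ to $(2^{k-1}-1,\ 2^{k-1},\ 2^{k-1}-1)$. This vector stays nonnegative and nonzero under all later steps. A schedule starting with $B$ similarly produces a nonpositive, nonzero vector. Hence $f(1)\ne0$, and $f$ has at most countably many zeros.

If $f(\alpha)\neq0$, the unclipped trajectory eventually has three coordinates of the same strict sign. For small $s$ of the appropriate sign, the run from $(0,s,-s)$ becomes strictly negative before any clipping. By continuity, so does the run with small $u_0>0$. The margin is therefore positive. There are only countably many eventually periodic schedules, which completes the proof. ∎

## B Softmax policies: details

### Analytic continuation: Proof of Proposition 5

Divide the logits by $\beta$ and put $\nu=-\beta^2$. System (1) keeps its form, with $\tanh$ replaced by

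$$T(a)=T_\nu(a)=\frac{\tan(\sqrt\nu\,a)}{\sqrt\nu},$$

and the instructors now start at $b=c=1$. We study this system for all $\nu\in\Lambda=(-\infty,\pi^2/4)$.

The function $T$ is jointly analytic in $(\nu,a)$ and odd in $a$, with $T'>0$. Its domain $I_\nu$ is $\mathbb R$ for $\nu\le0$, and $\{|a|<\pi/(2\sqrt\nu)\}$ for $\nu>0$. The even function $G(a)=\int_0^aT$ tends to infinity at both ends of $I_\nu$. Both tasks conserve

$$E=G(b)+G(c)-G(a).$$

Call a solution **confined** if it exists for all $t\ge0$ and stays in a compact subset of $I_\nu^3$. Let $\mathcal C$ be the set of $\nu\in\Lambda$ for which the solution from $(0,1,1)$ is confined.

**Step 1: $\mathcal C$ is closed, and negative $\nu\notin\mathcal C$ give drift.** We claim that $\nu\in\mathcal C$ exactly when

$$|a|\le\min(b,c)\tag{6}$$

holds throughout the solution's existence. If (6) holds, conservation of $E=2G(1)$ gives

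$$G(b),G(c)\le2G(1),\qquad\max(b,c)\ge1.\tag{7}$$

The solution is then confined.

Conversely, suppose (6) fails. While $b,c\ge0$, the quantity $a+c$ stays strictly positive. Indeed, its derivative is $T(b)\ge0$ on $A$, and on $B$ it is $-(T(a)+T(c))$, a locally bounded multiple of $a+c$. Likewise $b-a$ stays strictly positive. So, at times arbitrarily soon after (6) first begins to fail, the solution lies in one of the open sets

$$\Omega_+=\{a>|c|,\ b>0\},\qquad\Omega_-=\{a<-|b|,\ c>0\}.$$

In $\Omega_+$, the quantities $a-c$ and $b$ are nondecreasing, and $a+c$ stays positive. Thus $\Omega_+$ is invariant, and $a>(a-c)/2$ is bounded away from zero. Each task receives infinite time, so a global solution has $b\to\infty$ and $c\to-\infty$, and then $a\to\infty$. Symmetrically, a global solution in $\Omega_-$ has $a\to-\infty$. This proves the claim.

Failure of (6) at a finite time is an open condition on $\nu$, so $\mathcal C$ is closed in $\Lambda$.

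For $\nu<0$, all solutions are global. If such a $\nu$ is not in $\mathcal C$, all solutions with $a_0$ near zero enter the same set $\Omega_\pm$. In the case of $\Omega_-$, the initialization $\beta$ causes drift. In the case of $\Omega_+$, negating all logits shows that $-\beta$ does.

It remains to prove that $\mathcal C$ has no accumulation point in $\Lambda$.

**Step 2: $\mathcal C\ne\Lambda$.** During the first turn, of length $t_1>0$, we have $|a(t)|\ge tT_\nu(1)$. As $\nu\uparrow\pi^2/4$, the value $T_\nu(1)$ diverges while $I_\nu$ stays bounded. For $\nu$ close enough to $\pi^2/4$, the solution ceases to exist before time $t_1$.

**Step 3: the linearization is hyperbolic.** Fix $\nu_0\in\mathcal C$ and its confined solution. Write $U=T(a)$, $X=T(b)$, $Y=T(c)$ and $d=b-c$. By (6) and (7), $X+Y\ge T(1)$.

The Jacobian determinant of $(a,b,c)\mapsto(a,d,E)$ is $X+Y$. So $(a,d,E)$ are analytic coordinates on neighborhoods of uniform size along the solution. At fixed $E$ and $\nu$, variations satisfy

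$$\delta b=\frac{U\,\delta a+Y\,\delta d}{X+Y},\qquad\delta c=\frac{U\,\delta a-X\,\delta d}{X+Y}.$$

On both tasks, $\dot d=T(a)$. Setting $w=\delta a/(X+Y)$, the linearized equations become

$$\dot w=k(t)\,\delta d,\qquad\dot{\delta d}=T'(a)(X+Y)\,w,\tag{8}$$

where $k=T'(b)Y/(X+Y)^2$ on $A$ and $k=T'(c)X/(X+Y)^2$ on $B$.

Both coefficients in (8) are nonnegative and bounded, and the second is bounded away from zero. To bound the first on average, let $\chi=c$ on $A$ and $\chi=b$ on $B$. By compactness, $k$ is at least a positive constant times $(X+Y)\chi$. Direct differentiation gives, on either task,

$$\frac{\mathrm d}{\mathrm dt}(ad)+(X+Y)\chi=Xb+Yc+Ua\ge T(1).$$

Since $ad$ is bounded, there is an $L$ such that the integral of $k$ over every interval of length $L$ is at least a fixed positive number.

Let $R_n$ be the solution matrix of (8) over $[nL,(n+1)L]$. It has determinant 1. For some $\kappa>0$ independent of $n$, its diagonal entries are at least 1, its off-diagonal entries are at least $\kappa$, and all its entries are at most $1/\kappa$.

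Hence $R_n$ preserves the cone $Q_+=\{w\,\delta d\ge0\}$ and expands its vectors by at least $1+\kappa$ in the $\ell^1$ norm. The inverse $R_n^{-1}$ does the same for $Q_-=\{w\,\delta d\le0\}$.

The forward images of the line $\{\delta d=0\}$ are therefore uniformly expanded. The sets of lines in $R_0^{-1}\cdots R_n^{-1}Q_-$ are nested and compact, so some line has all its forward images in $Q_-$. These images are uniformly contracted. The $n$-th lies in $R_n^{-1}Q_-$, so its angle with $Q_+$ is bounded below.

It follows that for every bounded sequence $(f_n)$ and every prescribed $\delta d_0$, the system

$$\xi_{n+1}=R_n\xi_n+f_n,\qquad \xi_n=(w_n,\delta d_n),\tag{9}$$

has exactly one bounded solution, which depends boundedly on the data. Its expanding component is obtained by summing backward from infinity. Its contracting component is fixed at time zero by $\delta d_0$ and then summed forward. Both sums are dominated by geometric series.

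**Step 4: near $\nu_0$, the set $\mathcal C$ is the zero set of an analytic function.** Let $\Phi_n(a,d;E,\nu)$ be the nonlinear flow over $[nL,(n+1)L]$. Only two analytic vector fields occur, and the reference solution stays in a compact set. By Grönwall's inequality, the maps $\Phi_n$ extend holomorphically, with a common bound, to complex neighborhoods of a common radius around their reference points.

The equations

$$d_0=0,\qquad(a_{n+1},d_{n+1})=\Phi_n\big(a_n,d_n;\ 2G_\nu(1)-G_\nu(a_0),\ \nu\big)$$

thus form an analytic equation in the Banach space of bounded sequences, with parameter $\nu$. Since $G'(0)=0$, its derivative at the reference solution is the operator in (9), up to the bounded invertible rescaling by $X+Y$. That operator is invertible by Step 3.

The analytic implicit function theorem gives a solution that is analytic in $\nu$ near $\nu_0$ and stays uniformly close to the reference solution. Write $g(\nu)$ for its initial value $a_0$. The conditions on $d_0$ and $E$ force $b_0=c_0=1$. So the solution from $(g(\nu),1,1)$ is confined.

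No other $a_0$ gives a confined solution. To see this, take two confined solutions with $a_0<a_0'$. The differences $(a'-a,\ b'-b,\ c-c')$ satisfy a linear system with nonnegative coefficients, so $a'-a\ge a_0'-a_0$ at all times. Then $b'-b$ increases at a rate bounded away from zero on task $A$, which contradicts confinement.

Hence, near $\nu_0$, we have $\nu\in\mathcal C$ if and only if $g(\nu)=0$.

**Conclusion.** By Steps 1 and 4, every accumulation point of $\mathcal C$ in $\Lambda$ is an interior point of $\mathcal C$. The accumulation points therefore form an open and closed subset of the interval $\Lambda$. By Step 2, this subset is empty. So $\mathcal C\cap[-R^2,0]$ is finite, and Step 1 gives drift for every remaining $\beta\in(0,R]$. ∎
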